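\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbb K}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Solvability and uniqueness in the PDE approach to open-loop
equilibria with controlled volatility and jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
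\maketitle

\begin{abstract}
We consider time-inconsistent control of a jump diffusion whose drift,
volatility and jump sizes depend on the control. The data are smooth and
bounded, the jump measure is finite, and the control set is compact and convex.
Alia's verification theorem builds an open-loop equilibrium from a solution of
a degenerate system of integro-partial differential equations (IPDEs), whose
solvability he left open. We call a solution regular if it is smooth enough and
an associated static game is uniformly convex and monotone. We prove that a
regular solution gives the only equilibrium among all predictable controls. If
the diffusion is uniformly elliptic and the terminal Hamiltonian is uniformly
convex in the control, the system has a unique maximal regular solution.
Suppose also that the control acts on the volatility of one coordinate only, or
changes the diffusion matrix by a small amount. Then this solution ends only
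when the static game degenerates, and it is global if the running cost is
sufficiently convex in the control. A scalar example without any equilibrium
shows that uniform convexity of the running cost alone is not enough.
\end{abstract}

\textbf{Key words}: Time-inconsistency, open-loop equilibrium, jump diffusion,
integro-partial differential equations, verification theorem, uniqueness.

\section{Introduction}

A control problem is time-inconsistent when a plan that is optimal today need
not be optimal tomorrow. The usual causes are non-exponential discounting and
nonlinear functions of conditional expectations. Following Strotz
\cite{Strotz}, one then looks for an equilibrium of the game played by the
successive selves of the controller.

In a closed-loop equilibrium, later selves react to a deviation. Such
equilibria are described by extended or equilibrium HJB equations
\cite{BKM,Yong}. For controlled volatility, Lei and Pun \cite{LP1,LP2} proved
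local well-posedness of nonlocal parabolic equations and systems of this kind.
L\"u, Ma and Wang \cite{LMW} recently proved global well-posedness for smooth
bounded data, a uniformly elliptic diffusion, a Lipschitz minimizer of the
Hamiltonian and costs depending on the initial time.

In an open-loop equilibrium, later selves keep their control process. Hu, Jin
and Zhou \cite{HJZ1,HJZ2} introduced this notion and proved existence and
uniqueness in scalar linear-quadratic models, and Sun and Guo \cite{SG} added
jumps. For nonlinear problems with Brownian noise, Hamaguchi \cite{Ham2} gave a
necessary and sufficient condition. He also solved the associated flow of
forward-backward equations on short intervals \cite{Ham1}. The forward
coefficients there do not depend on the martingale integrands, a dependence
which controlled volatility creates.

Alia \cite{Alia} proposed a deterministic approach for jump diffusions. He
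doubles the state variable and proves that a classical solution of a coupled
system of IPDEs yields an open-loop equilibrium \cite[Theorem 4.3]{Alia}. He
asks whether the system is solvable, even in dimension one, whether a converse
holds, and whether the equilibrium is unique. The system is degenerate, because
both copies of the state are driven by the same noise. Its leading coefficients
depend on second derivatives of the unknown.

We address these questions for smooth bounded data, a finite jump measure and a
compact convex control set.
\begin{enumerate}
\item A regular solution of the system (Definition \ref{D:reg}) yields the
\emph{only} equilibrium among all predictable controls (Theorem \ref{T:ver}).
No ellipticity is needed here.
\item If the diffusion is uniformly elliptic and the terminal Hamiltonian is
uniformly convex in the control, there is a unique maximal regular solution
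(Theorem \ref{T:main}). This holds in every dimension, with no smallness
condition on the action of the control.
\item Assume in addition that only one row of the volatility is controlled, or
that the diffusion matrix oscillates little with the control. Then the solution
continues as long as a finite-dimensional static game stays nondegenerate. It
is global when the convexity of the running cost dominates the quantity
\eqref{E:m} (Corollary \ref{C:glob}).
\item Without the last condition, a scalar, uniformly elliptic problem with
uniformly convex running cost can have no equilibrium at all (Theorem
\ref{T:ex}). So Alia's system is not globally solvable in general.
\end{enumerate}
Our boundedness assumptions are stronger than the growth conditions of
\cite{Alia}, and they exclude its mean-variance example.

Several ideas come from earlier work. The doubled system and the sufficiency
argument are Alia's. Comparing an arbitrary solution with a smooth decoupling
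field goes back to Ma, Protter and Yong \cite{MPY}. Regularity in the initial
time is used to define diagonal processes in \cite{Ham2}, and estimates
independent of the regularity of the feedback are central in \cite{LMW}. Lemma
\ref{L:grad}(b) extends the classical device of differentiating a
one-dimensional equation into divergence form \cite{Kru}. Proposition
\ref{P:var} adapts the spike variation of \cite{Peng,TL}. The difficulty that
controlled jumps cause in that method was pointed out in \cite{STW}; see
\cite{RF} for a random field treatment of time-consistent problems.

Section \ref{S2} collects parabolic estimates and Section \ref{S3} states the
problem. Section \ref{S4} contains the verification theorem, Section \ref{S5}
the solvability results, and Section \ref{S6} the example.

\section{Preliminaries}\label{S2}

\subsection{Notations}

Let $W$ be a $d$-dimensional Brownian motion. Let $N$ be an independent Poisson
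random measure on $[0,T]\times E$ with compensator $\vartheta(de)ds$, where
$\vartheta(E)<\infty$, and let $\tilde N$ be the compensated measure. The
augmented filtration of $(W,N)$ is $(\F_t)$, and $\E_t=\E[\,\cdot\,|\F_t]$.

Fix a real separable Hilbert space $\K$. For $p\in\K^n$, $P\in\K^{n\times n}$
and $y,y'\in\R^n$, put $p\cdot y=\sum y_ip_i$ and
$P[y,y']=\sum y_iy'_jP_{ij}$. If the arguments are matrices with $d$ columns,
we sum over the columns.

For a noninteger $\beta>0$, $\|\cdot\|_\beta$ is the norm of
$C^\beta_b(\R^n)$. For a function of two variables we put
\[
\|h\|_\beta=\sup_x\|h(x,\cdot)\|_\beta,\qquad
|h|_*=\|h\|_\infty+\|h_x\|_\infty+\|h_{xx}\|_\infty+\|h_{xz}\|_\infty .
\]
The space $C_b^{1,2}$ consists of the functions that are bounded and continuous
together with one time derivative and two space derivatives. Linear estimates
in these norms pass to $\K$-valued $h$ by applying them to
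$\langle k,h\rangle$, $|k|=1$. Finally,
$\osc_\varrho A=\sup\{|A(s,z)-A(s,z')|:\ s\in[\tau,T],\ |z-z'|\le\varrho\}$.

\subsection{Estimates for parabolic equations}

In this subsection $A$ is a continuous symmetric matrix function on
$[\tau,T]\times\R^n$ with $\lambda_0I\le A\le\lambda_0^{-1}I$. The function
$w\in C_b^{1,2}$ satisfies $w(T,\cdot)=0$, and $h=w_s+\tr(Aw_{zz})$.

\begin{lemma}\label{L:grad}
There are $\alpha\in(0,\frac12]$ and $\eps_0>0$, depending only on
$n,\lambda_0$, with the following property. Suppose that
\begin{enumerate}
\item[(a)] $\osc_\varrho A<\eps_0$ for some $\varrho>0$, or
\item[(b)] the entries $A_{ij}$ with $i,j\ge2$ are $L$-Lipschitz in $(s,z)$.
\end{enumerate}
Then $\sup_s\|w(s)\|_{1+\alpha}\le C(\|w\|_\infty+\|h\|_\infty)$, where $C$
depends only on $n,\lambda_0,T$ and on $\varrho$, respectively $L$.
\end{lemma}

\begin{proof}
Put $M=\|h\|_\infty+\|w\|_\infty+\|w_z\|_\infty$. It is enough to bound the
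$\alpha$-H\"older seminorm of $w_z(s,\cdot)$ by $CM$, since $\|w_z\|_\infty$ is
then absorbed by interpolation. For $s>T$ extend $w,h$ by zero and $A$ by
$A(T,\cdot)$.

(a) For coefficients depending only on time, the $L^{2n+4}$ norms of $w_s$ and
$w_{zz}$ are at most $C(n,\lambda_0)$ times that of $w_s+\tr(Aw_{zz})$
\cite{Kry}. Apply this to $\zeta w$ and $A(s,z_0)$, where $\zeta$ is a cutoff
supported in $B_\varrho(z_0)$ and equal to one on $B_{\varrho/2}(z_0)$. We have
\[
|(\zeta w)_s+\tr(A(s,z_0)(\zeta w)_{zz})|
\le CM\mathbf 1_{B_\varrho(z_0)}+\eps_0|(\zeta w)_{zz}| .
\]
For small $\eps_0$ the last term is absorbed, so $\zeta w$ is bounded by $CM$
in $W^{1,2}_{2n+4}$. The parabolic Sobolev embedding gives the claim with
exponent $\frac12$.

(b) Let $v=\partial_1w$ and
$g=A_{11}\partial_1v+2\sum_{j\ge2}A_{1j}\partial_jv$. The equation reads
\[
w_s+g+\sum_{i,j\ge2}\big[\partial_i(A_{ij}\partial_jw)
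-(\partial_iA_{ij})\partial_jw\big]=h .
\]
Differentiation in $z_1$ gives
$v_s+\operatorname{div}(Bv_z)=\operatorname{div}H$ weakly, with
$\|H\|_\infty\le CM$. Here $B_{1j}=2A_{1j}$ and $B_{j1}=0$ for $j\ge2$, and the
other entries of $B$ are those of $A$. The symmetric part of $B$ is $A$. By the
De Giorgi--Nash estimate \cite[Ch.~III, \S10]{LSU}, $v$ is $\alpha$-H\"older in
the parabolic distance, with seminorm at most $CM$.

Let $Q_r=(s_0,s_0+r^2)\times B_r(z_0)$ with $s_0\ge\tau$ and $r\le\sqrt T$.
Caccioppoli's inequality yields
\[
\int_{Q_r}|v_z|^2\le\frac C{r^2}\int_{Q_{2r}}|v-v(s_0,z_0)|^2+CM^2r^{n+2}
\le CM^2r^{n+2\alpha}.
\]
Let $A^0$ be the block diagonal matrix with blocks $1$ and
$(A_{ij})_{i,j\ge2}$. Then $h^0:=w_s+\tr(A^0w_{zz})=h-g+\partial_1v$, so the
mean of $|h^0|$ over $Q_r$ is at most $CMr^{\alpha-1}$.

Since $A^0$ is Lipschitz,
$w(s,z)=-\int_s^T\!\int\mathcal G(s,z;s',y)h^0(s',y)\,dy\,ds'$, where the
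fundamental solution satisfies \cite[Ch.~IV, \S13]{LSU}
\[
|\partial_z^k\mathcal G|\le C(s'-s)^{-(n+k)/2}e^{-|z-y|^2/(C(s'-s))},
\qquad k\le2 .
\]
For $r=2^{-j}\sqrt T$, let $w^r$ be the part of this integral with
$r^2/4<s'-s\le r^2$. Covering $\R^n$ by balls of radius $r$, we get
$|\partial_z^kw^r|\le CMr^{1+\alpha-k}$. Hence
\[
|w_z(s,z)-w_z(s,z')|\le CM\sum_r\min(r^\alpha,|z-z'|r^{\alpha-1})
\le CM|z-z'|^\alpha .\qedhere
\]
\end{proof}

We also use the Schauder estimate without regularity in time \cite{KP}. If
$0<\beta<1$ and $\sup_s\|w(s)\|_{2+\beta}<\infty$, then
\begin{equation}\label{E:sch}
\sup_s\|w(s)\|_{2+\beta}\le C\sup_s\|h(s)\|_\beta ,
\end{equation}
where $C$ depends on $n,\lambda_0,\beta,T$ and $\sup_s\|A(s)\|_\beta$. The next
lemma will compensate for the degeneracy of the doubled equation.

\begin{lemma}\label{L:int}
Let $g(x,z)$ satisfy $\|\partial_x^ig\|_\infty\le C_i$ for all $i\ge0$, and let
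$0<\beta'<\beta$ be nonintegers. Then
$\|\partial_x^jg\|_{\beta'}\le C\|g\|_\beta^{\beta'/\beta}$ for each $j$, where
$C$ depends on $n,j,\beta,\beta'$ and finitely many $C_i$.
\end{lemma}

\begin{proof}
Let $\Pi_k$, $k\ge0$, be the Littlewood--Paley projections in $z$, so that
$\|g\|_\beta$ is equivalent to $\sup_k2^{k\beta}\|\Pi_kg\|_\infty$. Choose $i$
with $1-j/i\ge\beta'/\beta$. The functions $\Pi_kg$ and $\partial_x^i\Pi_kg$
are bounded uniformly in $k$. The Landau--Kolmogorov inequality in $x$ gives
\[
\|\Pi_k\partial_x^jg\|_\infty\le C\|\Pi_kg\|_\infty^{1-j/i}
\le C\|\Pi_kg\|_\infty^{\beta'/\beta}
\le C2^{-k\beta'}\|g\|_\beta^{\beta'/\beta}.\qedhere
\]
\end{proof}

\section{Formulation of the problem}\label{S3}

Let $U\subset\R^l$ be nonempty and compact. A control is any $U$-valued
predictable process. Given $(t_0,x_0)\in[0,T)\times\R^n$, the state solves
\begin{equation}\label{E:sde}
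dX_s=\mu(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dW_s
+\int_Ec(s,X_{s-},u_s,e)\tilde N(ds,de),\qquad X_{t_0}=x_0 .
\end{equation}
We write $b=\mu-\int_Ec\,\vartheta(de)$. The cost seen at time $t\ge t_0$ is
\begin{equation}\label{E:cost}
J(t;u)=G\big(t,X_t,\mathcal Y_t(u)\big),\qquad
\mathcal Y_t(u)=\E_t\Big[\int_t^Tf(s,X_s,u_s)ds+F(X_T)\Big],
\end{equation}
where $f,F$ take values in $\K$ and $G:[0,T]\times\R^n\times\K\to\R$. We use
the following assumptions.

\begin{enumerate}
\item[\textbf{(H1)}] The maps $\mu,\sigma,c,f,F$ are Borel, and are smooth in
$(x,u)\in\R^n\times\R^l$. Each of them and each of their $(x,u)$-derivatives is
bounded, and is Lipschitz in $s$ uniformly in the other variables.
\item[\textbf{(H2)}] $G$ is Borel, and $G(t,y,\cdot)$ is Fr\'echet
differentiable. Its gradient $\ell(t,y,w)\in\K$ is bounded, Lipschitz in
$(y,w)$ and $\frac12$-H\"older in $t$.
\item[\textbf{(H3)}] $U$ is convex.
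\item[\textbf{(H4)}] $\lambda_0I\le\frac12\sigma\sigma^\top\le\lambda_0^{-1}I$
on $[0,T]\times\R^n\times U$, for some $\lambda_0>0$.
\end{enumerate}

\begin{remark}\label{R:cost}
The cost in \cite{Alia} is
\[
\E_t\Big[\int_t^Tf_0(t,s,X_s,u_s)ds+F_0(t,X_T)\Big]
+G_0\big(t,X_t,\E_t\Psi(X_T)\big).
\]
It has the form \eqref{E:cost} with $\K=H^1(0,T)\times\R^m$,
$f=(f_0(\cdot,s,x,u),0)$, $F=(F_0(\cdot,x),\Psi(x))$ and
$G(t,y,(h,\bar x))=h(t)+G_0(t,y,\bar x)$. Evaluation at $t$ is a functional on
$H^1(0,T)$ that is $\frac12$-H\"older in $t$. So the conditions on the cost
hold if $f_0,F_0,\Psi\in C_b^\infty$ and $\partial_{\bar x}G_0$ is bounded and
Lipschitz.
\end{remark}

Let $\hat u$ be a control with state $Z$. For $t\in[t_0,T)$ and an
$\F_t$-measurable $U$-valued $v$, let $u^\eps$ equal $v$ on $(t,t+\eps]$ and
$\hat u$ elsewhere. Limits in $\eps$ are taken along an arbitrary sequence.

\begin{definition}
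The control $\hat u$ is an \emph{equilibrium at $t$} if, for every such $v$,
\[
\liminf_{\eps\downarrow0}\eps^{-1}\big(J(t;u^\eps)-J(t;\hat u)\big)\ge0
\quad\text{a.s.}
\]
It is an \emph{equilibrium control} if this holds at every $t\in[t_0,T)$, and
an \emph{a.e.\ equilibrium control} if it holds at almost every $t$. A map
$\varphi:[\tau,T]\times\R^n\to U$ is an \emph{open-loop equilibrium strategy}
if, for all $(t_0,x_0)\in[\tau,T)\times\R^n$, equation \eqref{E:sde} with
$u_s=\varphi(s,X_{s-})$ has a unique strong solution and this $u$ is an
equilibrium control.
\end{definition}

Our existence results concern equilibrium controls. Uniqueness and nonexistence
are proved in the larger class of a.e.\ equilibrium controls. A \emph{Lipschitz
feedback} is a continuous map $\varphi:[\tau,T]\times\R^n\to U$ that is
Lipschitz in $z$ uniformly in $s$.

\section{PDEs and Verification Theorem}\label{S4}

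\subsection{A necessary and sufficient condition}

Assume (H1)--(H2). Fix any control $\hat u$ with state $Z$, and let
$Y_s=\mathcal Y_s(\hat u)$. Define the $\K$-valued Hamiltonian
\[
\HH(s,x,u,p,q,r)=f(s,x,u)+p\cdot\mu(s,x,u)+q\cdot\sigma(s,x,u)
+\int_Er(e)\cdot c(s,x,u,e)\vartheta(de).
\]
With coefficients evaluated along $(Z,\hat u)$, the adjoint equations are
\begin{align*}
dp&=-\HH_x\,ds+q\,dW+\int_Er\,\tilde N(ds,de),& p_T&=F_x(Z_T),\\
dP&=-\mathbb G\,ds+\Phi\,dW+\int_E\Upsilon\,\tilde N(ds,de),& P_T&=F_{xx}(Z_T),
\end{align*}
where $\mathbb G$ is the symmetric form
\begin{align*}
\mathbb G[y,y]={}&\HH_{xx}[y,y]+2P[\mu_xy,y]+P[\sigma_xy,\sigma_xy]
+2\sum_j\Phi_j[\sigma_{j,x}y,y]\\
&+\int_E\big((P+\Upsilon)[c_xy,c_xy]+2\Upsilon[c_xy,y]\big)\vartheta(de).
\end{align*}
These equations are linear, with bounded real coefficients. Solving them
coordinatewise in an orthonormal basis of $\K$ \cite{TL} and summing the $L^2$
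estimates gives unique square integrable solutions, with $p,P$ c\`adl\`ag. Put
$m_s=1+|q_s|+\|r_s\|$, the last norm being that of $L^2(\vartheta)$.

Let $\rho$ be a stopping time in $[t_0,T]$ and let $y$ be
$\F_\rho$-measurable. Let $X^y$ solve \eqref{E:sde} on $[\rho,T]$ with control
$\hat u$ and $X^y_\rho=Z_\rho+y$. Set
\[
\mathcal C_\rho(y)=\E_\rho\Big[\int_\rho^Tf(s,X^y_s,\hat u_s)ds+F(X_T^y)\Big],
\qquad R_\rho(y)=\mathcal C_\rho(y)-\mathcal C_\rho(0)-p_\rho\cdot y .
\]
By (H1), the derivatives of $X^y$ in the initial value have conditional moments
bounded by constants. So the first three derivatives of $\mathcal C_\rho$ are
bounded. Let $\xi,\xi'$ be the first and second variations of $X^y$ at $y=0$ in
a fixed direction. By It\^o's formula, $p\cdot\xi$ has drift $-f_x\cdot\xi$,
and $p\cdot\xi'+P[\xi,\xi]$ has drift $-f_x\cdot\xi'-f_{xx}[\xi,\xi]$. Hence
$p_\rho$ and $P_\rho$ are the first two derivatives of $\mathcal C_\rho$ at
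$0$. In particular $p,P$ are bounded, and
\begin{equation}\label{E:tay}
|R_\rho(y)|\le C|y|^2,\quad
|R_\rho(y)-\tfrac12P_\rho[y,y]|\le C|y|^3,\quad
|R_\rho(y)-R_\rho(y')|\le C|y-y'| .
\end{equation}

Write $\delta\sigma_s(v)=\sigma(s,Z_{s-},v)-\sigma(s,Z_{s-},\hat u_s)$, and
define $\delta c_s(e,v)$ and $\delta\HH_s(v)$ in the same way. Let $(S_k,e_k)$
be the atoms of $N$ in $(t_0,T]\times E$. For $v\in U$, \eqref{E:tay} and the
Radon--Nikodym theorem give a predictable $\K$-valued process $\Lambda_s(v)$
such that
\begin{equation}\label{E:lam}
\E\sum_k\eta_{S_k}R_{S_k}\big(\delta c_{S_k}(e_k,v)\big)
=\E\int_{t_0}^T\eta_s\Lambda_s(v)ds
\end{equation}
for all bounded predictable real $\eta$. Moreover
$|\Lambda_s(v)|\le C|v-\hat u_s|^2$ and
$|\Lambda_s(v)-\Lambda_s(v')|\le C|v-v'|$ almost everywhere. Extending from a
countable dense subset of $U$, we choose a version for which both bounds hold
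for all $v,v'$. Then \eqref{E:lam} also holds for predictable processes $v$, by
approximation with finitely valued ones. Put
\[
D_s(v)=\delta\HH_s(v)+\tfrac12P_s[\delta\sigma_s(v),\delta\sigma_s(v)]
+\Lambda_s(v),\qquad \ell_s=\ell(s,Z_s,Y_s).
\]

\begin{proposition}\label{P:var}
Let (H1)--(H2) hold. For almost every $t$ and every $\F_t$-measurable
$U$-valued $v$,
\[
\lim_{\eps\downarrow0}\eps^{-1}\big(J(t;u^\eps)-J(t;\hat u)\big)
=\langle\ell_t,D_t(v)\rangle\quad\text{a.s.}
\]
Consequently $\hat u$ is an a.e.\ equilibrium control if and only if
\begin{equation}\label{E:min}
\langle\ell_s,D_s(v)\rangle\ge0\quad\text{for all }v\in U,\qquad
ds\times d\mathbb P\text{-a.e.}
\end{equation}
Under (H3), \eqref{E:min} implies that, almost everywhere,
\begin{equation}\label{E:foc}
\big\langle\ell_s,\HH_u(s,Z_s,\hat u_s,p_s,q_s,r_s)\cdot(v-\hat u_s)
\big\rangle\ge0\quad\text{for all }v\in U .
\end{equation}
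\end{proposition}

\begin{proof}
Fix $t,v$. Let $S$ be the first time after $t$ at which $N$ has an atom, and
put $\rho=S\wedge(t+\eps)$ and $\Omega_\eps=\{S\le t+\eps\}$. Then
$\E_t\mathbf 1_{\Omega_\eps}\le C\eps$. Let $\tilde u$ equal $v$ on $(t,\rho]$
and $\hat u$ elsewhere. The controls $u^\eps$ and $\tilde u$ differ only on
$\Omega_\eps$, and only during $(\rho,t+\eps]$. The standard $L^2$ estimate,
conditioned on $\F_\rho$, gives
$|\mathcal Y_t(u^\eps)-\mathcal Y_t(\tilde u)|\le C\eps^{3/2}$.

Let $X$ be the state for $\tilde u$, and $\Delta=X-Z$. Then
\begin{equation}\label{E:dec}
\mathcal Y_t(\tilde u)-Y_t=\E_t\Big[\int_t^\rho
\big(f(s,X_s,v)-f(s,Z_s,\hat u_s)\big)ds+p_\rho\cdot\Delta_\rho\Big]
+\E_tR_\rho(\Delta_\rho).
\end{equation}
Let $\Delta^c$ be $\Delta$ on $[t,\rho]$ with its possible jump at $\rho$
removed. It is a continuous It\^o process with bounded coefficients, so
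$\E_t\sup|\Delta^c|^k\le C\eps^{k/2}$. By the product rule, the first term of
\eqref{E:dec} equals $\E_t\int_t^\rho\delta\HH_s(v)ds$ up to an error of at
most
\[
C\,\E_t\int_t^\rho m_s|\Delta_s^c|ds
\le C\eps\Big(\E_t\int_t^{t+\eps}m_s^2ds\Big)^{1/2}=o(\eps).
\]

On $\Omega_\eps$ we have $\Delta_\rho=\delta c_S(e,v)+O(|\Delta^c_\rho|)$,
where $e$ is the mark at $S$. Off $\Omega_\eps$ we have
$\Delta_\rho=\Delta_\rho^c$. H\"older's inequality gives
$\E_t[\mathbf 1_{\Omega_\eps}(|\Delta^c_\rho|+|\Delta^c_\rho|^2)]=o(\eps)$. We
now use \eqref{E:tay}, and \eqref{E:lam} with
$\eta=\mathbf 1_B\mathbf 1_{(t,\rho]}$, $B\in\F_t$. This yields
\[
\E_tR_\rho(\Delta_\rho)=\E_t\int_t^\rho\Lambda_s(v)ds
+\tfrac12\E_tP_\rho[\Delta^c_\rho,\Delta^c_\rho]+o(\eps).
\]
Since $P$ is bounded and right-continuous, we may replace $P_\rho$ by $P_t$,
apply the It\^o isometry, and replace $P_t$ by $P_s$, each time with an error
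$o(\eps)$. Therefore
\[
\mathcal Y_t(u^\eps)-Y_t=\E_t\int_t^\rho D_s(v)ds+o(\eps)\quad\text{a.s.}
\]

As a $C(U;\K)$-valued process, $D$ satisfies $\|D_s\|\le Cm_s$ and is square
integrable. By Fubini's theorem, almost every $t$ is almost surely a Lebesgue
point of $D$. By the Hardy--Littlewood inequality,
$\sup_\eps\eps^{-1}\int_t^{t+\eps}\|D_s\|ds\in L^2(\mathbb P)$ for almost every
$t$. Also $\rho=t+\eps$ for small $\eps$, almost surely. Conditional dominated
convergence gives $\eps^{-1}(\mathcal Y_t(u^\eps)-Y_t)\to D_t(v)$, and the
chain rule gives the asserted limit.

The equivalence follows by using a countable dense set of constants $v$ and the
continuity of $D_s$. For \eqref{E:foc}, evaluate \eqref{E:min} at
$\hat u_s+\kappa(v-\hat u_s)$ and let $\kappa\downarrow0$. The last two terms
of $D_s$ are $O(\kappa^2)$.
\end{proof}

\subsection{Verification Theorem}

For $v,a\in U$, the generator of two copies of the state, controlled by $v$ and
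$a$, is
\begin{align*}
\LL_s^{v,a}h(x,z)={}&h_x\cdot b(s,x,v)+h_z\cdot b(s,z,a)
+\tfrac12h_{xx}[\sigma(s,x,v),\sigma(s,x,v)]\\
&+h_{xz}[\sigma(s,x,v),\sigma(s,z,a)]
+\tfrac12h_{zz}[\sigma(s,z,a),\sigma(s,z,a)]\\
&+\int_E\big(h(x+c(s,x,v,e),z+c(s,z,a,e))-h(x,z)\big)\vartheta(de).
\end{align*}
Suppressing $(s,z)$ in the coefficients, and evaluating the derivatives of $h$
at $(z,z)$, define
\begin{align*}
\Gamma_{s,h}(z;v,a)=\Big\langle\ell(s,z,h(z,z)),\ &f(v)+h_x\cdot b(v)
+\tfrac12h_{xx}[\sigma(v),\sigma(v)]+h_{xz}[\sigma(v),\sigma(a)]\\
&+\int_Eh(z+c(v,e),z+c(a,e))\vartheta(de)\Big\rangle .
\end{align*}
The system to be solved is
\begin{gather}
\theta_s+\LL_s^{\varphi(s,z),\varphi(s,z)}\theta+f(s,x,\varphi(s,z))=0,
\qquad\theta(T,x,z)=F(x),\label{E:lin}\\
\varphi(s,z)\in\argmin_{v\in U}\Gamma_{s,\theta(s)}(z;v,\varphi(s,z)).
\label{E:game}
\end{gather}
In the setting of Remark \ref{R:cost}, $\theta$ collects Alia's functions
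$\hat\theta^t$ and $\hat g$, and \eqref{E:lin}--\eqref{E:game} is his coupled
system. If $\varphi$ is a Lipschitz feedback, It\^o's formula shows that any
solution of \eqref{E:lin} in $C_b^{1,2}$ equals
\begin{equation}\label{E:fk}
\theta^\varphi(s,x,z)=\E\Big[\int_s^Tf(s',X_{s'},\varphi(s',Z_{s'}))ds'
+F(X_T)\Big],
\end{equation}
where $X,Z$ start from $x,z$ at time $s$ and both use the control
$\varphi(s',Z_{s'-})$.

Condition \eqref{E:game} asks for a symmetric equilibrium of a static game. Put
$Q_{s,h}(z;a)=\partial_v\Gamma_{s,h}(z;a,a)\in\R^l$. The \emph{margin}
$\kappa(s,h)$ of the game is the largest $\kappa\in\R$ such that
\begin{equation}\label{E:mar}
\xi^\top\partial_v^2\Gamma_{s,h}(z;v,a)\xi\ge\kappa|\xi|^2,\qquad
\xi^\top\partial_aQ_{s,h}(z;a)\xi\ge\kappa|\xi|^2
\end{equation}
for all $z\in\R^n$, $v,a\in U$ and $\xi\in\R^l$. For $h(x,z)=F(x)$, the
function $\Gamma_{T,F}$ does not depend on $a$. So $\kappa(T,F)>0$ just says
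that this \emph{terminal Hamiltonian} is uniformly convex in $v$.

Assume (H3) and $\kappa(s,h)>0$. By convexity in $v$, the relation
$a\in\argmin\Gamma_{s,h}(z;\cdot,a)$ is equivalent to
\begin{equation}\label{E:vi}
Q_{s,h}(z;a)\cdot(v-a)\ge0\quad\text{for all }v\in U .
\end{equation}
Brouwer's theorem gives a solution of \eqref{E:vi}. Let $a'$ solve the same
inequality with another map $Q'$. Strong monotonicity of $Q=Q_{s,h}(z;\cdot)$
gives
$\kappa|a'-a|^2\le Q(a')\cdot(a'-a)\le(Q(a')-Q'(a'))\cdot(a'-a)$, so that
\begin{equation}\label{E:stab}
|a'-a|\le\kappa(s,h)^{-1}|Q(a')-Q'(a')| .
\end{equation}
In particular the solution is unique. We denote it by $\mathfrak a(s,h,z)$.

\begin{definition}\label{D:reg}
A solution $(\theta,\varphi)$ of \eqref{E:lin}--\eqref{E:game} on $[\tau,T]$ is
\emph{regular} if $\varphi$ is a Lipschitz feedback,
$\theta,\theta_x\in C_b^{1,2}$ and $\inf_s\kappa(s,\theta(s))>0$.
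\end{definition}

\begin{theorem}[Verification and uniqueness]\label{T:ver}
Let (H1)--(H3) hold, and let $(\theta,\varphi)$ be a regular solution on
$[\tau,T]$, $\tau<T$.
\begin{enumerate}
\item[(i)] $\varphi$ is an open-loop equilibrium strategy. Its cost at time $t$
is $G(t,Z_t,\theta(t,Z_t,Z_t))$.
\item[(ii)] Every a.e.\ equilibrium control $\hat u$, from any $(t_0,x_0)$,
satisfies $\hat u_s=\varphi(s,Z_{s-})$ almost everywhere on
$[\tau\vee t_0,T]\times\Omega$.
\item[(iii)] $\varphi$ is the only continuous open-loop equilibrium strategy on
$[\tau,T]$. The pair $(\theta,\varphi)$ is the only solution of
\eqref{E:lin}--\eqref{E:game} with $\theta\in C_b^{1,2}$ and $\varphi$ a
Lipschitz feedback.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This is Alia's argument. Let $\hat u_s=\varphi(s,Z_{s-})$, and let $X$ be
the state for $u^\eps$. It\^o's formula and \eqref{E:lin} give
$Y_t=\theta(t,Z_t,Z_t)$ and
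\[
\mathcal Y_t(u^\eps)-Y_t=\E_t\int_t^{t+\eps}\!\big[
(\LL_s^{v,\hat u_s}-\LL_s^{\hat u_s,\hat u_s})\theta(s,X_s,Z_s)
+f(s,X_s,v)-f(s,X_s,\hat u_s)\big]ds .
\]
The integrand is bounded and has a limit as $s\downarrow t$. Hence
$\eps^{-1}(J(t;u^\eps)-J(t;\hat u))$ tends to $\Gamma(v,a)-\Gamma(a,a)\ge0$,
where $\Gamma=\Gamma_{t,\theta(t)}(Z_t;\cdot,\cdot)$ and $a=\varphi(t,Z_t)$.
Neither the margin nor the extra smoothness of $\theta_x$ was used.

(ii) The functions $V(s,z)=\theta(s,z,z)$ and $\pi(s,z)=\theta_x(s,z,z)$ belong
to $C_b^{1,2}$. Let $\mathcal A^a$ be the generator of \eqref{E:sde} with
constant control $a$. Put
\begin{gather*}
\Sigma(s,z,a)=\big(\pi(s,z),\ \pi_z(s,z)\sigma(s,z,a),\
\pi(s,z+c(s,z,a,\cdot))-\pi(s,z)\big),\\
e_1=V_s+\mathcal A^aV+f(s,z,a),\qquad
e_2=\pi_s+\mathcal A^a\pi+\HH_x(s,z,a,\Sigma(s,z,a)).
\end{gather*}
Restricting \eqref{E:lin} to $x=z$ shows that $e_1=0$ when $a=\varphi(s,z)$.
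Differentiating \eqref{E:lin} in $x$ before restricting shows the same for
$e_2$. Here we use that $\varphi$ does not depend on $x$, and that
$\pi_z=\theta_{xx}+\theta_{xz}$ on the diagonal. Both $e_1$ and $e_2$ are
uniformly Lipschitz in $a$, so
\begin{equation}\label{E:res}
|e_1(s,z,a)|+|e_2(s,z,a)|\le C|a-\varphi(s,z)| .
\end{equation}
Differentiating $\Gamma$ in $v$ gives
\begin{equation}\label{E:Q}
Q_{s,\theta(s)}(z;a)
=\big\langle\ell(s,z,V(s,z)),\HH_u(s,z,a,\Sigma(s,z,a))\big\rangle .
\end{equation}

Let $\hat u$ be an a.e.\ equilibrium control. On $[\tau\vee t_0,T]$ set
\[
d_s=|\hat u_s-\varphi(s,Z_s)|,\quad\tilde Y_s=Y_s-V(s,Z_s),\quad
(\tilde p,\tilde q,\tilde r)_s=(p,q,r)_s-\Sigma(s,Z_s,\hat u_s),
\]
with left limits of $Z$ in the stochastic integrands. By It\^o's formula and
\eqref{E:res}, $\tilde Y$ and $\tilde p$ solve backward equations with zero
terminal values. Their drivers are bounded by $Cd_s$ and
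$C(|\tilde p|+|\tilde q|+\|\tilde r\|+d_s)$ respectively, and
$\tilde q,\tilde r$ are the martingale integrands of $\tilde p$. Apply It\^o's
formula to $e^{Ks}(|\tilde Y_s|^2+|\tilde p_s|^2)$, and use
$2C|\tilde p|d\le\frac K2|\tilde p|^2+\frac{2C^2}Kd^2$ and its analogue for
$\tilde Y$. For all large $K$ we obtain
\begin{equation}\label{E:K}
\E\int e^{Ks}\big(|\tilde Y|^2+|\tilde p|^2+|\tilde q|^2+\|\tilde r\|^2\big)ds
\le\frac CK\,\E\int e^{Ks}d_s^2\,ds ,
\end{equation}
with $C$ independent of $K$.

By \eqref{E:foc}, $\hat u_s$ solves the inequality \eqref{E:vi} for the map
$Q'(a)=\langle\ell_s,\HH_u(s,Z_s,a,p_s,q_s,r_s)\rangle$. Also
$\varphi(s,Z_s)=\mathfrak a(s,\theta(s),Z_s)$. Now $\ell$ is bounded and
Lipschitz, and $\Sigma$ is bounded. So \eqref{E:stab} and \eqref{E:Q} give
\[
d_s\le C\big(|\tilde Y_s|+|\tilde p_s|+|\tilde q_s|+\|\tilde r_s\|\big)
\quad\text{a.e.}
\]
For large $K$, this and \eqref{E:K} force $d=0$.

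(iii) Let $\varphi'$ be a continuous equilibrium strategy, with state $Z$ from
$(t_0,x_0)$. By (ii), $\varphi'(s,Z_s)=\varphi(s,Z_s)$ almost everywhere.
Letting $s\downarrow t_0$ gives $\varphi'(t_0,x_0)=\varphi(t_0,x_0)$. The last
assertion follows from this, the proof of (i) and \eqref{E:fk}.
\end{proof}

\section{Solvability of the IPDEs}\label{S5}

Assume (H1)--(H4). Let $\alpha,\eps_0$ be as in Lemma \ref{L:grad}, and put
$\beta=\alpha/2$ and $\gamma=\frac12(\beta/(1+\beta))^2$. For a feedback
$\varphi$ write $A^\varphi(s,z)=\frac12\sigma\sigma^\top(s,z,\varphi(s,z))$. We
first estimate the linear equation \eqref{E:lin} by constants that do not
involve the Lipschitz constant of $\varphi$.

\begin{proposition}\label{P:lin}
Let $\varphi$ be a Lipschitz feedback on $[\tau,T]$ such that $A^\varphi$
satisfies (a) or (b) of Lemma \ref{L:grad}. Then $\theta=\theta^\varphi$ solves
\eqref{E:lin}, $\theta,\theta_x\in C_b^{1,2}$, and for all $j\ge0$
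\begin{gather}
\sup_s\|\partial_x^j\theta(s)\|_{1+\beta}\le C_j,\qquad
|\theta(s)-\theta(s')|_*\le C|s-s'|^\gamma,\label{E:b1}\\
\sup_s\|\partial_x^j\theta(s)\|_{2+\beta/2}\le C_j'.\label{E:b2}
\end{gather}
The constants in \eqref{E:b1} depend on $\varphi$ only through $\varrho$ or
$L$, and involve no $u$-derivative of the data. Those in \eqref{E:b2} depend on
$\varphi$ only through $\varrho$ or $L$ and $\sup_s\|\varphi(s)\|_\beta$.
\end{proposition}

\begin{proof}
Suppose first that $\varphi$ has bounded $z$-derivatives of all orders. By the
differentiability of solutions of SDEs in their initial values \cite{Kun},
$\theta$ has bounded space derivatives of all orders and solves \eqref{E:lin}.
In \eqref{E:fk} the control does not depend on $x$. Hence each
$\|\partial_x^j\theta\|_\infty$ is bounded independently of $\varphi$.

Fix $x$, and view \eqref{E:lin} as an equation in $(s,z)$ for
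$w=\theta(\cdot,x,\cdot)-F(x)$. The function $h=w_s+\tr(A^\varphi w_{zz})$ is
minus the sum of the other terms of \eqref{E:lin}, so
\[
\|h\|_\infty\le C\big(1+\|\theta_z\|_\infty+\|\theta_{xz}\|_\infty\big).
\]
Let $M=\sup_s\|\theta(s)\|_{1+\alpha}$, which is finite. Lemma \ref{L:int}
bounds $\|\theta_z\|_\infty+\|\theta_{xz}\|_\infty$ by
$CM^{(1+\beta)/(1+\alpha)}$. Lemma \ref{L:grad} and the supremum over $x$ then
give
\[
M\le C\big(1+M^{(1+\beta)/(1+\alpha)}\big).
\]
Thus $M\le C$. Lemma \ref{L:int} now gives the first bound in \eqref{E:b1}.

In particular $\theta$ is Lipschitz in $(x,z)$. By the Markov property,
$g=\theta(s)-\theta(s')$ satisfies $\|g\|_\infty\le C|s-s'|^{1/2}$. Both $g$
and $g_x$ are bounded in $C^{1+\beta}_b(\R^{2n})$. On such a bounded set,
$\|\nabla g\|_\infty\le C\|g\|_\infty^{\beta/(1+\beta)}$. Applying this to $g$
and then to $g_x$ proves the second bound in \eqref{E:b1}.

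By \eqref{E:b1}, $\|h(s)\|_\beta$ and $\|A^\varphi(s)\|_\beta$ are bounded in
terms of $\|\varphi(s)\|_\beta$. So \eqref{E:sch} bounds
$\|\theta(s)\|_{2+\beta}$, and Lemma \ref{L:int} gives \eqref{E:b2}.

For general $\varphi$, let $\varphi^k$ be mollifications in $z$. They are
$U$-valued by (H3), keep the Lipschitz and H\"older bounds of $\varphi$, and
converge uniformly. For large $k$, $A^{\varphi^k}$ satisfies the same condition
(a) or (b). By the stability of SDEs, $\theta^{\varphi^k}\to\theta^\varphi$
uniformly. By \eqref{E:b2} and interpolation, all derivatives
$\partial_x^j\partial_z^i$ with $i\le2$ converge uniformly as well. So the
bounds and the time-integrated form of \eqref{E:lin} pass to the limit. That
form and its $x$-derivative show that $\theta,\theta_x\in C_b^{1,2}$.
\end{proof}

The following structural condition always holds if $n=1$, and also if $\sigma$
is uncontrolled. It places no restriction on the drift or the jumps.
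\begin{enumerate}
\item[\textbf{(S)}] Either the last $n-1$ rows of $\sigma$ do not depend on
$u$, or
$|\sigma\sigma^\top(s,x,u)-\sigma\sigma^\top(s,x,u')|\le\eps_0/2$ for all
$s,x$ and $u,u'\in U$.
\end{enumerate}
In the first case every $A^\varphi$ satisfies (b), with one $L$. In the second,
$\osc_\varrho A^\varphi\le\eps_0/2$ for one $\varrho$ and every $\varphi$.

\begin{theorem}[Well-posedness]\label{T:main}
Let (H1)--(H4) hold and let $\kappa(T,F)>0$. There are an interval $I$, equal
to $[0,T]$ or to $(\tau^*,T]$ with $0\le\tau^*<T$, and a unique pair
$(\theta,\varphi)$ on $I$ with the following properties.
\begin{enumerate}
\item[(i)] The pair is a regular solution of \eqref{E:lin}--\eqref{E:game} on
every $[\tau,T]\subset I$, and no other interval $[\tau,T]$ carries a regular
solution.
\item[(ii)] For $t_0\in I$, $t_0<T$, and $x_0\in\R^n$, the control
$\varphi(s,Z_{s-})$ is an equilibrium control. Up to null sets it is the only
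a.e.\ equilibrium control.
\item[(iii)] If $I=(\tau^*,T]$, then $\inf_I\kappa(s,\theta(s))=0$ or the
Lipschitz constants of $\varphi(s,\cdot)$ are unbounded on $I$.
\item[(iv)] If $I=(\tau^*,T]$ and (S) holds, then $\kappa(s,\theta(s))\to0$ as
$s\downarrow\tau^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
We regard $(F,\mathfrak a(T,F,\cdot))$ as a regular solution on $\{T\}$. Its
feedback is Lipschitz by \eqref{E:stab}.

\emph{Claim.} Let $(\theta,\varphi)$ be regular on $[\tau,T]$, $0<\tau\le T$,
with $\kappa(\tau,\theta(\tau))\ge\kappa_0>0$. Suppose that
$\osc_\varrho A^\varphi\le\eps_0/2$, or that the last $n-1$ rows of $\sigma$
are uncontrolled. Then the solution extends to a regular solution on
$[\tau',T]$, $\tau'=(\tau-\eta)\vee0$. Here $\eta>0$ depends only on the data,
on $\kappa_0$ and, in the first case, on $\varrho$.

Take the constants in \eqref{E:b1} for this $\varrho$, respectively for the
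constant $L$ given by the data. Suppose that a function $\bar\theta$ satisfies
\eqref{E:b1}. Then $\bar\theta,\bar\theta_x,\bar\theta_{xx},\bar\theta_{xz}$
are bounded, $\gamma$-H\"older in $s$ and $\beta$-H\"older in $(x,z)$. The map
$Q$ and the two matrices in \eqref{E:mar} involve no other derivative of
$\bar\theta$. So, for a constant $K_1$ depending only on the data and on
\eqref{E:b1},
\begin{equation}\label{E:mod}
\begin{gathered}
|\kappa(s,\bar\theta(s))-\kappa(s',\bar\theta(s'))|\le K_1|s-s'|^\gamma,\\
|Q_{s,\bar\theta(s)}(z;a)-Q_{s',\bar\theta(s')}(z';a)|
\le K_1\big(|s-s'|^\gamma+|z-z'|^\beta\big).
\end{gathered}
\end{equation}
Put $R_1=2K_1/\kappa_0$. Let $K_2$ be a Lipschitz constant of
$\frac12\sigma\sigma^\top$ in $(s,u)$, and choose $\eta$ with
\[
K_1\eta^\gamma\le\kappa_0/2,\qquad K_2(\eta+R_1\eta^\gamma)<\eps_0/4 .
\]
For a number $R_2$ to be fixed below, let $\mathcal S$ be the set of maps
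$\psi:[\tau',\tau]\times\R^n\to U$ such that
$\psi(\tau,\cdot)=\varphi(\tau,\cdot)$ and
\[
|\psi(s,z)-\psi(s',z')|\le R_1\big(|s-s'|^\gamma+|z-z'|^\beta\big),\qquad
|\psi(s,z)-\psi(s,z')|\le R_2|z-z'| .
\]
This set is convex, and compact for locally uniform convergence.

Extend $\psi\in\mathcal S$ by $\varphi$ on $[\tau,T]$. For $s\le\tau$ we have
$|A^\psi(s,z)-A^\varphi(\tau,z)|<\eps_0/4$ uniformly. So
$\osc_\varrho A^\psi<\eps_0$ in the first case, and (b) holds in the second.
Proposition \ref{P:lin} applies to $\theta^\psi$, and $\theta^\psi=\theta$ on
$[\tau,T]$. By \eqref{E:mod}, $\kappa(s,\theta^\psi(s))\ge\kappa_0/2$ on
$[\tau',\tau]$. We can therefore define
\[
(\mathcal T\psi)(s,z)=\mathfrak a(s,\theta^\psi(s),z).
\]
This map equals $\varphi(\tau,\cdot)$ at time $\tau$. It satisfies the bound
with $R_1$, by \eqref{E:stab} and \eqref{E:mod}.

The norm $\sup_s\|\psi(s)\|_\beta$ of the extended feedback is bounded
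independently of $R_2$. By \eqref{E:b2}, $Q_{s,\theta^\psi(s)}$ is then
Lipschitz in $z$ with a constant independent of $R_2$. By \eqref{E:stab}, so is
$\mathcal T\psi$. Choose $R_2$ larger than this constant and than the Lipschitz
constant of $\varphi$. Then $\mathcal T(\mathcal S)\subset\mathcal S$. Also
$\mathcal S$ is nonempty: by \eqref{E:stab} and \eqref{E:mod} it contains the
time-independent map $\varphi(\tau,\cdot)$.

Let $\psi_k\to\psi$ in $\mathcal S$. The feedbacks have a common Lipschitz
constant, so $\theta^{\psi_k}\to\theta^\psi$ pointwise by the stability of
SDEs. By \eqref{E:b1} and local interpolation, the convergence is locally
uniform, together with that of the derivatives appearing in $|\cdot|_*$. Since
$c$ is bounded, the corresponding maps $Q$ converge locally uniformly. By
\eqref{E:stab}, $\mathcal T\psi_k\to\mathcal T\psi$. The Schauder--Tychonoff
theorem gives a fixed point $\psi$, and $(\theta^\psi,\psi)$ is a regular
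solution on $[\tau',T]$. The claim is proved.

Let $I$ be the union of the intervals $[\tau,T]$ that carry a regular solution.
These solutions agree by Theorem \ref{T:ver}(iii). Every Lipschitz feedback
satisfies $\osc_\varrho A^\varphi\le\eps_0/2$ for some $\varrho$. So, by the
claim, $I$ has the stated form. This proves (i), and Theorem \ref{T:ver} gives
(ii).

Let $I=(\tau^*,T]$. If both alternatives in (iii) failed, the claim would apply
with the same $\eta$ at all $\tau\in I$, and we would get $\tau^*\in I$. Under
(S), $\eta$ depends only on the data and on $\kappa_0$. The same contradiction
then arises if $\kappa(\tau_k,\theta(\tau_k))\ge\kappa_0>0$ along some sequence
$\tau_k\downarrow\tau^*$. This proves (iv).
\end{proof}

For a criterion in terms of the data, put
\begin{equation}\label{E:m}
\mathfrak m=\|\mu_{uu}\|_\infty+\|\sigma_{uu}\|_\infty+\|c_{uu}\|_\infty
+\|\sigma_u\|_\infty^2+\|c_u\|_\infty^2 ,
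\end{equation}
where $u$ ranges over $U$ in the suprema. Note that $\mu_u$ does not appear.

\begin{corollary}\label{C:glob}
Let (H1)--(H4) and (S) hold. Suppose that
$\langle\ell(s,z,w),f_{uu}(s,z,u)[\xi,\xi]\rangle\ge\lambda|\xi|^2$ for all
$s,z,w,\xi$ and $u\in U$. There is a constant $C_*$ such that, if
$\lambda>C_*\mathfrak m$, then \eqref{E:lin}--\eqref{E:game} has a unique
regular solution on $[0,T]$. From every initial pair there is then exactly one
equilibrium control, up to null sets.

The constant $C_*$ depends only on $T$, the dimensions, $\lambda_0$,
$\vartheta(E)$, $\|\ell\|_\infty$, the Lipschitz constant of $\sigma$ in $s$,
and bounds for $\mu,\sigma,c,F$, $f(s,x,u)-f(s,0,u)$ and finitely many of their
$x$-derivatives.
\end{corollary}

\begin{proof}
Subtracting $f(s,0,u)$ from $f$ changes $\theta^\varphi$ by a function of
$(s,z)$ only. By (S) and \eqref{E:b1}, the derivatives
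$\theta^\varphi_x,\theta^\varphi_{xx},\theta^\varphi_{xz}$ are therefore
bounded by a constant with the stated dependence, for every Lipschitz feedback
$\varphi$. Each matrix in \eqref{E:mar} equals $\langle\ell,f_{uu}\rangle$ plus
terms that contain one of these derivatives, multiplied by $b_{uu}$,
$\sigma_{uu}$, $c_{uu}$, two factors $\sigma_u$ or two factors $c_u$. Hence
$\kappa(s,\theta^\varphi(s))\ge\lambda-C_*\mathfrak m>0$ for all $s$, including
$s=T$. Apply Theorem \ref{T:main}(iv) and (ii).
\end{proof}

\section{A problem without equilibrium}\label{S6}

We show that the condition $\lambda>C_*\mathfrak m$ cannot be replaced by
$\lambda>0$. Take $n=d=l=1$, $T=2$, $U=[-1,1]$ and no jumps. Let
$\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$
on $[1,\infty)$. Let $\phi\ge0$ be smooth, nonzero and supported in $[1,2]$.
For parameters $\eta\in(0,\frac12]$, $\omega\in(0,1]$, $M>0$ and $B\in\R$,
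consider
\[
dX_s=\phi(s)u_s\,ds+\big(1+\tfrac12\chi(s/\eta)u_s\big)dW_s,\qquad X_0=0 .
\]
The cost is that of Remark \ref{R:cost}, with $\Psi=0$, $G_0=0$ and
\[
f_0(t,s,x,u)=\chi(t)\big(\tfrac12u^2-Bu\big)
+\tfrac12(1-\chi(t))(u+\omega\sin x)^2,\qquad F_0(t,x)=\chi(t)M\cos x .
\]
After a cutoff in $u$ away from $U$, (H1)--(H4) and (S) hold. The dynamics are
affine in $u$, and $\partial_u^2f_0=1$.

\begin{theorem}\label{T:ex}
For suitable $\omega,M,B$ and all small $\eta$, this problem has no a.e.\
equilibrium control.
\end{theorem}

\begin{proof}
On $[1,2]$ take $\varphi(s,z)=-\omega\sin z$. For $t\ge1$, the value of
$\theta^\varphi$ at the parameter $t$ is
$\frac12\omega^2\,\E\int_s^2(\sin X-\sin Z)^2ds'$. It is nonnegative and
vanishes at $x=z$, so its $x$-derivative vanishes there. For $s\in[1,2]$ it
follows that $\Gamma=\frac12(v+\omega\sin z)^2$, up to terms independent of
$v$. By Proposition \ref{P:lin}, $(\theta^\varphi,\varphi)$ is a regular
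solution on $[1,2]$, with margin $1$.

Suppose that $\hat u$ is an a.e.\ equilibrium control. By Theorem
\ref{T:ver}(ii), $\hat u=-\omega\sin Z$ on $[1,2]$. On $[\eta,1]$ the control
does not affect the state. So on $[\eta,2]$, $Z$ solves
\[
d\bar Z_s=-\omega\phi(s)\sin\bar Z_s\,ds+dW_s .
\]
Consider this equation on $[0,2]$, and let $g(s,z)=-\E\sin\bar Z_2^{s,z}$ and
$k(s,z)=-\E\cos\bar Z_2^{s,z}$. These functions have bounded derivatives and do
not depend on $\eta$. Put $g_1=g_z(0,0)$ and $k_0=k(0,0)$. Since
$\partial_z\bar Z_2=\exp(-\omega\int\phi\cos\bar Z\,ds)$, we have, as
$\omega\to0$,
\[
k_0=-e^{-1}+O(\omega),\qquad
g_1-k_0=\omega\int_1^2\phi(s)e^{-(2-s)/2}\,\E\cos^2W_s\,ds+O(\omega^2).
\]
Fix $\omega$ so small that $\nu=\min\{-k_0,2(g_1-k_0)\}>0$. Set $M=12/\nu$ and
$B=Mg_1/2$.

For parameters $t\le\frac12$ the adjoint equations do not depend on $t$ and
have zero drivers. Denote their solutions again by $p,q,P$. They satisfy
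$p_\eta=Mg(\eta,Z_\eta)$ and $P_\eta=Mk(\eta,Z_\eta)$. On $[0,\eta]$ we have
$dZ=\sigma_sdW$ with $\sigma_s\in[\frac12,\frac32]$. It\^o's formula for
$Mg(s,Z_s)$ shows that $\int_0^\eta(q_s-Mg_z(s,Z_s)\sigma_s)dW_s$ differs from
a constant by at most $C\eta$. Its variance is thus at most $C\eta^2$. Also
$\E Z_s^2\le C\eta$ on $[0,\eta]$, and $P$ is a martingale. Therefore
\begin{equation}\label{E:ex}
\E\int_0^\eta\big(|q_s-Mg_1\sigma_s|^2+|P_s-Mk_0|^2\big)ds\le C\eta^2 ,
\end{equation}
with $C$ independent of $\eta$ and $\hat u$.

Let $s\le\eta/2$ and $a=\hat u_s$, so that $\sigma_s=1+a/2$. Then
\[
\langle\ell_s,D_s(v)\rangle=\tfrac12(v^2-a^2)-B(v-a)+\tfrac12q_s(v-a)
+\tfrac18P_s(v-a)^2 .
\]
This differs by at most $|q_s-Mg_1\sigma_s|+\frac12|P_s-Mk_0|$ from
\[
\mathcal K(v,a)=\tfrac12(v^2-a^2)
+\tfrac M8\big(2g_1a(v-a)+k_0(v-a)^2\big).
\]
For $a\in[0,1]$, the affine function $k_0(1+a)-2g_1a$ is at most $-\nu$, as one
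checks at the endpoints. Hence
\[
\mathcal K(-1,a)=\tfrac12(1-a^2)+\tfrac M8(1+a)\big(k_0(1+a)-2g_1a\big)
\le\tfrac12-\tfrac{M\nu}8=-1 .
\]
By symmetry, $\mathcal K(1,a)\le-1$ for $a\in[-1,0]$. Condition \eqref{E:min}
now forces $|q_s-Mg_1\sigma_s|+\frac12|P_s-Mk_0|\ge1$ almost everywhere on
$[0,\eta/2]\times\Omega$. This contradicts \eqref{E:ex} for small $\eta$.
\end{proof}

\begin{remark}
Here $\kappa(T,F)=1$ and $I\ne[0,T]$, so the degeneration in Theorem
\ref{T:main}(iv) does occur. No solution on $[0,T]$ can satisfy the hypotheses
of \cite[Theorem 4.3]{Alia}, since it would produce an equilibrium.
\end{remark}

\section{Conclusion and future work}

For smooth bounded data and a compact convex control set, a regular solution of
Alia's system identifies the equilibrium among all predictable controls. Under
uniform ellipticity and uniform convexity of the terminal Hamiltonian, such a
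solution exists near the terminal time, and under (S) only the static game can
stop it. The following questions remain open.
\begin{description}
\item[(i)] When (S) fails, we do not know whether the Lipschitz constant of the
feedback can blow up while the margin stays positive.
\item[(ii)] A vanishing margin does not by itself exclude equilibria on a
longer interval. We have no exact criterion for their existence beyond
$\tau^*$.
\item[(iii)] Our existence proof does not cover unbounded data, degenerate
diffusions or infinite jump measures.
\end{description}

\end{document}
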